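# Distinct dynamical and condensation transitions in the feedback vertex set problem on Erdős–Rényi graphs of large mean degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deleting a feedback vertex set from a graph leaves a forest. Qin, Zeng and Zhou analysed a spin glass model of this problem by the cavity method. On Erdős–Rényi graphs they found no gap between the dynamical and condensation inverse temperatures $\beta_d$ and $\beta_c$ up to mean degree $c=512$, and they left open whether a gap ever appears. We prove that it does. For all sufficiently large $c$, $\beta_d$ is of order $\ln\ln c$, whereas $\beta_c=\ln c+1+O((\ln c)^{-1/2})$. For such $c$ we also establish the phases on the graph itself. Below the window that contains $\beta_c$, the replica-symmetric theory gives the exact free energy density and the exact distribution of marginals. From a constant times $\sqrt{\ln c}$ up to this window, the Gibbs measure is nevertheless split into exponentially many well-separated clusters. Above the window, the occupied sets of two independent samples nearly coincide with probability bounded away from zero.

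## I. Introduction

A feedback vertex set (FVS) of an undirected graph is a set of vertices that meets every cycle. Deciding whether a graph has an FVS of a given size is NP-complete [1]. On sparse random graphs the problem has been studied mainly by statistical physics methods [2–5]. Rigorous work has concentrated on the size of the optimum; for Erdős–Rényi (ER) graphs of large mean degree see Ref. [6].

Zhou [2] replaced the global cycle constraint by local constraints on parent pointers. Qin, Zeng and Zhou [3] studied the resulting model with the replica-symmetric (RS) and first-step replica-symmetry-breaking (1RSB) mean field theories. In the standard scenario [7], the Gibbs measure breaks into exponentially many clusters at an inverse temperature $\beta_d$. The RS free energy stays correct until a few clusters take over at $\beta_c$. Reference [3] found $\beta_d<\beta_c$ numerically for regular random graphs of degree at least 64. For ER graphs it found $\beta_d=\beta_c$ at every mean degree $c$ examined, and it closed with the question of what happens at large $c$.

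Proofs of this scenario usually rely on a symmetry. For graph colouring and related models [8,9], and for the hard-core model on regular graphs [10], all RS marginals are equal and the RS free energy is the annealed one. In the present model the marginals depend on the random neighbourhoods of the vertices, so a direct second moment calculation cannot give the exact value. A recent preprint treats condensation in random $k$-SAT for large $k$ [11], which has the same difficulty. The interpolation bound behind the Mézard–Parisi formula [12] does not apply directly either, because the edge interaction here has both an attractive and a repulsive part. The closest result for ER graphs is due to Coja-Oghlan and Efthymiou [13], who proved that large independent sets are clustered, using approximate counts.

In this paper we answer the question of Ref. [3]. For every $\varepsilon>0$ and all sufficiently large $c$,
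$$
(1-\varepsilon)\ln\ln c\le\beta_d\le(3+\varepsilon)\ln\ln c,\qquad \beta_c=\ln c+1+O\big((\ln c)^{-1/2}\big).
$$
Here $\beta_d$ is defined by the 1RSB equation, as in Ref. [3], and $\beta_c$ is the point where the true free energy leaves its RS value. The main step is a cavity inequality which shows that, once two samples have a small overlap, the correlations between typical vertices vanish altogether.

We define the model and state the results in Sec. II. We solve the RS equation in Sec. III and bound $\beta_d$ in Sec. IV. Clustering is proved in Sec. V, following the approach of Frieze [14] and of Ref. [13]. Section VI proves that the RS theory is exact. It uses a cavity argument in the style of Talagrand [15], the passage from decorrelation to belief propagation familiar from Ref. [16], and the Aizenman–Sims–Starr scheme [17]. Condensation is proved in Sec. VII. The appendices contain two counting estimates.

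## II. Model and mean field theory

Let $G$ be the random graph on $N$ vertices in which each edge is present independently with probability $c/N$. Put
$$\ell=\ln c+1,\qquad L=\beta+\ell .$$
Throughout, $c$ is sufficiently large and $\beta\ge0$. The letter $C$ and the symbol $O(\cdot)$ refer to absolute constants. The symbol $o(1)$ and the phrase "with high probability" (w.h.p.) refer to $N\to\infty$ at fixed $c$ and $\beta$.

### A. Legal configurations and the partition function

A *legal configuration* $A$ consists of a set $S$ of occupied vertices, each of which is either a root or points to an occupied neighbour. Every edge inside $S$ must carry exactly one pointer [2]. The components of $G[S]$ are then rooted trees or contain a single cycle.

These cycles are vertex-disjoint, and $G$ has few short cycles. So for some $\delta_N\to0$, w.h.p. no legal configuration has more than $\delta_NN$ cycles. Adding $o(N)$ vertices to the empty ones therefore gives an FVS.

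The partition function and the Gibbs measure are
$$Z=\sum_Ae^{\beta|S|},\qquad \mu(A)=e^{\beta|S|}/Z. \tag{1}$$
This is the measure of Ref. [3], where $Z$ has an extra factor $e^{-\beta N}$.

Let $r_i$ indicate that $i$ is a root and $x_i$ that $i$ is occupied but not a root. Write $q_i=(r_i,x_i)$ and $n_i=r_i+x_i$. Deleting a vertex $v$ and making its children roots maps legal configurations of $G$ to those of $G-v$. Relative to a given configuration of $G-v$, its preimages with $v$ empty, a root, or a non-root have total weights $1$, $W^r$ and $W^x$, where
$$W^r=e^\beta\prod_{i}(1-x_i),\qquad W^x=e^\beta\sum_{j}n_j\prod_{i\ne j}(1-x_i) \tag{2}$$
and $i,j$ run over the neighbours of $v$. We write $\mathbf W=(W^r,W^x)$, $W=W^r+W^x$ and $z=1+W$. In particular
$$Z(G-v)\le Z(G)\le\big[1+e^\beta(1+\deg v)\big]Z(G-v). \tag{3}$$
By vertex exposure and Azuma's inequality, $(\ln Z-\mathbb E\ln Z)/N\to0$ in probability.

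In the same way, adding an edge $ij$ multiplies $Z$ by the Gibbs average of $\zeta(q_i,q_j)=1+r_ir_j-x_ix_j$.

### B. The replica-symmetric equation

Equation (2) makes sense for points $q_i$ of the triangle $\{r,x\ge0,\ r+x\le1\}$. The belief-propagation map is $b=\mathbf W/z$. For a law $\mathcal P$ on the triangle, let $T\mathcal P$ be the law of $b$ when the inputs are a Poisson$(c)$ number of independent samples from $\mathcal P$.

An *RS solution* is a law with $T\mathcal P=\mathcal P$. We call it *liquid* if $c\,\mathbb En^2\le1$. Lemma 2 shows that there is exactly one liquid solution for each $\beta\in[0,2\ell]$. The RS prediction for $N^{-1}\ln Z$ is
$$\Phi_{\rm RS}=\mathbb E\ln z-\frac c2\,\mathbb E\ln\zeta , \tag{4}$$
with independent inputs from the liquid solution. We define $\beta_c$ as the infimum of those $\beta\in[0,2\ell]$ for which $N^{-1}\mathbb E\ln Z$ does not converge to $\Phi_{\rm RS}$.

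### C. The 1RSB equation at Parisi parameter one

This equation is a recursion for the law $\Pi_t$ of a pair $(\bar q,q)$. Under $\Pi_0$, $\bar q$ follows the liquid solution and $q$ is a random corner of the triangle with conditional mean $\bar q$. Then
$$\int f\,d\Pi_{t+1}=\mathbb E\Big[\frac z{\bar z}\,f(\bar b,b)\Big]. \tag{5}$$
The inputs are a Poisson$(c)$ number of independent pairs from $\Pi_t$, and barred quantities are computed from the $\bar q_i$. Since (2) is multilinear, $\bar q$ keeps its law and $\mathbb E[q\mid\bar q]=\bar q$ for all $t$. This is the iteration of Ref. [3], and it describes reconstruction on the Poisson tree [18].

With inputs from $\Pi_t$, put
$$D_t=c\,\mathbb E|q-\bar q|^2,\qquad \Sigma_t=\Phi_{\rm RS}-\mathbb E\Big[\frac z{\bar z}\ln z\Big]+\frac c2\,\mathbb E\Big[\frac\zeta{\bar\zeta}\ln\zeta\Big]. \tag{6}$$
The quantity $\Sigma_t$ is the complexity of the 1RSB theory. We define $\beta_d$ as the infimum of those $\beta\in[0,2\ell]$ for which $D_t$ does not tend to zero.

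### D. Results

**Theorem 1 (dynamical transition).** *Fix $\varepsilon\in(0,1)$ and let $c\ge c_0(\varepsilon)$. If $0\le\beta\le(1-\varepsilon)\ln\ell$, then $D_t\to0$. If $(3+\varepsilon)\ln\ell\le\beta\le2\ell$, then $\inf_tD_t>0$ and, for a constant $C_\varepsilon$ and all $t$,*
$$c\,\Sigma_t\ge\tfrac12(\ell^2-\beta^2)-C_\varepsilon\ell .$$

The remaining theorems concern the graph. They hold for a large absolute constant $K$ and all sufficiently large $c$. Put $\beta_\pm=\ell\pm K/\sqrt\ell$. For two configurations, define the overlap $a$ and the distance $\Delta$ by
$$a=\frac cN|S\cap S'|,\qquad \Delta=\frac cN|S\,\triangle\,S'| .$$

**Theorem 2 (clustering).** *Let $K\sqrt\ell\le\beta\le\beta_-$. There is $\kappa=\kappa(c)>0$ such that w.h.p. there are disjoint sets of legal configurations, called clusters, with the following properties.*

1. *Their total Gibbs mass is at least $1-e^{-\kappa N}$.*
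2. *Within a cluster $\Delta<1$, and between different clusters $\Delta>2\beta$.*
3. *Each cluster has mass $e^{-N\Sigma}$ for some $\Sigma$ with $|c\Sigma-\frac12(\ell^2-\beta^2)|\le\frac14K\sqrt\ell$. In particular this mass is exponentially small.*

**Theorem 3 (exactness of the RS theory).** *Let $0\le\beta\le\beta_-$. Then $N^{-1}\ln Z\to\Phi_{\rm RS}$ in probability and in expectation. Moreover, in probability, $N^{-2}\sum_{i,j}|\mathrm{Cov}_\mu(q_i,q_j)|\to0$ and the empirical law of the Gibbs means of the $q_i$ converges to the liquid solution.*

**Theorem 4 (condensation).** *For every $\beta\ge\ell+2/\ell$,*
$$\liminf_{N\to\infty}\mathbb E\,\mu^{\otimes2}(\Delta<1)>0 .$$
*For $\beta_+\le\beta\le2\ell$ we also have $\limsup N^{-1}\mathbb E\ln Z<\Phi_{\rm RS}$.*

Theorems 3 and 4 give $\beta_-\le\beta_c\le\beta_+$. With Theorem 1, this proves the bounds announced in Sec. I.

## III. The liquid solution and its local stability

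### A. Poisson moments

For a random point $q$ write $\hat q=(\hat r,\hat x)=c\,\mathbb Eq$, $\hat n=\hat r+\hat x$ and $\tau=c\,e^{\beta-\hat x}$. For a random pair $(q,q')$ write $Q_{nx}=c\,\mathbb E[nx']$, and similarly for other indices.

The weights $W^r$ and $W^x$ are the first two Taylor coefficients in $s$ of $e^\beta\prod_i(1-x_i+sn_i)$. For a Poisson$(c)$ number of independent factors, $\mathbb E\prod_i(1+y_i)=e^{c\mathbb Ey}$. Hence
$$c\,\mathbb E\mathbf W=\Omega(\hat q):=(\tau,\ \tau\hat n), \tag{7}$$
and, when the inputs are independent copies of $(q,q')$,
$$
\begin{aligned}
c^2\,\mathbb E[W^rW'^r]&=\tau\tau'e^{Q_{xx}},\\
c^2\,\mathbb E[W^rW']&=\tau\tau'e^{Q_{xx}}(1+\hat n'-Q_{xn}),\\
c^2\,\mathbb E[WW']&=\tau\tau'e^{Q_{xx}}\big[(1+\hat n-Q_{nx})(1+\hat n'-Q_{xn})+Q_{nn}\big].
\end{aligned} \tag{8}
$$
The symmetric part of the Jacobian of $\Omega$ is $\mathrm{diag}(0,\tau(1-\hat n))$. Therefore
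$$(\hat q-\hat q')\cdot\big(\Omega(\hat q)-\Omega(\hat q')\big)\le0\qquad\text{if }\hat n,\hat n'\ge1. \tag{9}$$

Let $\hat q_0=(1,L-1)$; at this point $\tau=1$. Let $\mathcal K$ be the set of laws with $c\,\mathbb En^2\le1$ and $|\hat q-\hat q_0|\le2$. In the rest of this section $\beta\le2\ell$. By (8), inputs from a law in $\mathcal K$ give $\mathbb EW^2=O(\ell^2/c^2)$.

**Lemma 1.** *If the laws of $q$ and $q'$ belong to $\mathcal K$, then*
$$c^2\,\mathbb E|\mathbf W-\mathbf W'|^2\le C\ell^2\big(c\,\mathbb E|q-q'|^2+|\hat q-\hat q'|^2\big). \tag{10}$$

*Proof.* For bounded complex variables put $(y,y')=c\,\mathbb E[y\overline{y'}]$ and $\mathcal E(y)=e^{-c\mathbb Ey}\prod_i(1+y_i)$. Then $\mathbb E[\mathcal E(y)\overline{\mathcal E(y')}]=e^{(y,y')}$. If $\|y\|,\|y'\|\le2$, it follows that $\mathbb E|\mathcal E(y)|^2\le e^4$ and
$$\mathbb E|\mathcal E(y)-\mathcal E(y')|^2=\sum_{k}\frac{\|y^{\otimes k}-y'^{\otimes k}\|^2}{k!}\le C\|y-y'\|^2 .$$
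Take $y=sn-x$ with $|s|=1/\ell$. Then $e^\beta\prod_i(1+y_i)=c^{-1}\tau e^{s\hat n}\mathcal E(y)$. On the disc $|\hat q-\hat q_0|\le2$, the factor $\tau e^{s\hat n}$ is bounded and Lipschitz with absolute constants. Cauchy's formula for the first two Taylor coefficients gives (10). ∎

The identity $z(b-b')=\mathbf W-\mathbf W'-b'(W-W')$ gives
$$z\,|b-b'|\le3|\mathbf W-\mathbf W'|. \tag{11}$$
So one step of belief propagation multiplies the mean square of a zero-mean perturbation within $\mathcal K$ by $O(\ell^2/c)$. In this sense the RS theory is locally stable on the whole interval $[0,2\ell]$.

### B. Existence and uniqueness

**Lemma 2.** *For $0\le\beta\le2\ell$ there is exactly one liquid solution. It lies in $\mathcal K$ and satisfies $\tau,\hat r<1$ and*
$$\hat n=L+O(\ell^{-2}),\qquad c\,\Phi_{\rm RS}=\tfrac12L^2+1+O(1/\ell). \tag{12}$$

*Proof. A priori bounds.* Consider a liquid solution and put $\omega=\mathbb EW=\tau(1+\hat n)/c$. By (8), $\mathbb EW^2\le C\omega^2$ and $\mathbb E[W^rW]\le C\omega\,\mathbb EW^r$. The Cauchy–Schwarz inequality gives
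$$c^{-1/2}\ge\mathbb En=\mathbb E\frac W{1+W}\ge\frac{\omega}{1+C\omega},$$
so $\omega\le2c^{-1/2}$. The fixed point equation now gives $\hat n=c\omega(1+O(\omega))$ and $\hat r=\tau(1+O(\omega))$. Thus both $\tau$ and $\hat r$ equal $\frac{\hat n}{1+\hat n}(1+O(\omega))$.

In particular $\tau\le2$, so $\hat x=L-1-\ln\tau$ is large. This in turn gives $\tau\ge1/2$, $\hat n=O(\ell)$ and $\omega=O(\ell/c)$. Consequently $\tau,\hat r<1$, the solution lies in $\mathcal K$, and
$$\hat n=\hat x+\hat r=L+\ln\Big(1+\frac1{\hat n}\Big)-\frac1{1+\hat n}+O(\ell/c)=L+O(\ell^{-2}).$$

Write $n=W/(1+W)$. Since $|\zeta-1|\le nn'$ and $\zeta\ge1-n$, we have $|\ln\zeta-(\zeta-1)|\le W^2W'^2$. Hence
$$c\,\Phi_{\rm RS}=\hat n+\tfrac12(\hat x^2-\hat r^2)+O(\ell^2/c)=\tfrac12\hat n^2+\hat n(1-\hat r)+O(\ell^2/c),$$
which gives (12).

*Existence.* For $\mathcal P\in\mathcal K$, the law $T\mathcal P$ has $c\,\mathbb En^2\le c\,\mathbb EW^2\le1$. Its rescaled mean is $\Omega(\hat q)-R$, where $R=c\,\mathbb E[\mathbf WW/z]=O(\ell^2/c)$. As $\Omega(\hat q_0)-\hat q_0=(0,1)$, inequality (9) gives
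$$(\Omega(\hat q)-R-\hat q)\cdot(\hat q-\hat q_0)\le-|\hat q-\hat q_0|^2+1.1\,|\hat q-\hat q_0| .$$
This is at most $-1/2$ when $3/2\le|\hat q-\hat q_0|\le2$. So for small $h>0$ the continuous map $\mathcal P\mapsto(1-h)\mathcal P+hT\mathcal P$ sends the compact convex set $\mathcal K$ into itself. It has a fixed point by the Schauder–Tychonoff theorem.

*Uniqueness.* Couple two liquid solutions so as to minimise $d^2=c\,\mathbb E|q-q'|^2$, and put $\delta=|\hat q-\hat q'|$. By (10) and (11), $d^2\le C\ell^2c^{-1}(d^2+\delta^2)$. Subtracting the two equations $\hat q=\Omega(\hat q)-R$ and using (9) gives
$$\delta\le|R-R'|\le Cc\,\mathbb E\big[(W+W')|\mathbf W-\mathbf W'|\big]\le C\ell^2c^{-1}(d+\delta).$$
Hence $d=\delta=0$. ∎

## IV. The dynamical transition

We prove Theorem 1. Write $\mathbb E_t$ for expectation when $q$, or the inputs, are drawn from $\Pi_t$. The values of $\hat q$ and $\tau$ are those of the liquid solution for every $t$. Since $\bar z\ge1$, Eq. (5) gives
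$$\mathbb E_{t+1}f(q)\le\mathbb E_t[z\,f(b)]\qquad\text{for }f\ge0. \tag{13}$$

### A. The trivial fixed point at small β

Let $e^\beta\le\ell^{1-\varepsilon}$. At $t=0$ the number of inputs with $x_i=1$ is Poisson$(\hat x)$. If it is at least two, then $W^x=0$. If it is one, then $W^x=W=e^\beta$. The event that it is zero contributes $\tau\hat r<1$ to $c\,\mathbb E_0W^x$. Therefore
$$c\,\mathbb E_1x^2\le c\,\mathbb E_0\frac{(W^x)^2}{z}\le\hat x-\frac{\hat x}{1+e^\beta}+1 .$$
By (8), (13) and $\tau e^{\hat x}=ce^\beta$,
$$c\,\mathbb E_2n^2\le c\,\mathbb E_1W^2\le C\ell^2e^\beta\exp\Big(-\frac{\hat x}{1+e^\beta}\Big)\le1 .$$
So at $t=2$ the law of $q$ lies in $\mathcal K$. It stays there, because then $c\,\mathbb E_{t+1}n^2\le c\,\mathbb E_tW^2=O(\ell^2/c)$. Equations (5), (10) and (11) now give $D_{t+1}\le C\ell^2c^{-1}D_t$ for $t\ge2$. Hence $D_t\to0$.

### B. Persistence of information at larger β

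Let $(3+\varepsilon)\ln\ell\le\beta\le2\ell$. Fix $\theta\in(2/3,1)$ with $(1-\theta)(3+\varepsilon)>1$. For $y>0$ put $g_y(\alpha,\gamma)=\alpha(1-e^{-y\gamma/\alpha})$, with $g_y(0,\gamma)=0$. Define
$$u_t=c\,\mathbb E_t[n^\theta(1-n)^{1-\theta}],\qquad w_t=c\,\mathbb E_t[x(1-x)^\theta],\qquad h_t(y)=c\,\mathbb E_t\,g_y(r,n).$$
We prove by induction that
$$u_t\le1,\qquad h_t(y)\le\min(1,2y^{\theta/2}). \tag{14}$$
At $t=0$ this holds, since $u_0=0$ and $h_0(y)=\hat r(1-e^{-y})$. Assume (14) at time $t$.

*Bound on $w_t$.* From $1-x=(1-n)+r$ we get $x(1-x)^\theta\le n^\theta(1-n)^{1-\theta}+r^\theta n^{1-\theta}$. The last term is a constant multiple of $\int_0^\infty g_y(r,n)y^{\theta-2}dy$. The integral of $\min(1,2y^{\theta/2})y^{\theta-2}$ converges because $2/3<\theta<1$. Hence $w_t\le C_\varepsilon$.

*Bound on $u_{t+1}$.* By (13), $u_{t+1}\le c\,\mathbb E_tW^\theta$. Apply the subadditivity of the power $\theta$ to the terms of (2). Then use
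$$(1-x)^\theta\le1-x+x(1-x)^\theta,\qquad n^\theta\le n+n^\theta(1-n)^{1-\theta}.$$
This gives
$$u_{t+1}\le c\,e^{\theta\beta}e^{-\hat x+w_t}(1+\hat n+u_t)\le C_\varepsilon\,\ell\,e^{-(1-\theta)\beta}\le1 .$$

*Bound on $h_{t+1}$.* When $W^r>0$ we have $W/W^r=1+\sum_jn_j/(1-x_j)$. So (13) and the Poisson product formula give
$$h_{t+1}(y)\le c\,\mathbb E_t\,g_y(W^r,W)=\tau\Big[1-\exp\big(-y-c\,\mathbb E_t\,g_y(1-x,n)\big)\Big].$$
The function $g_y$ is subadditive in its first argument, and
$$g_y(1-n,n)\le\min(1-n,yn)\le y^\theta n^\theta(1-n)^{1-\theta}.$$
Thus $c\,\mathbb E_t\,g_y(1-x,n)\le h_t(y)+y^\theta$. Clearly $h_{t+1}\le1$. If $k=2y^{\theta/2}<1$, then $y+y^\theta\le k^2/2$, so $h_{t+1}(y)\le1-e^{-k-k^2/2}\le k$. This proves (14).

From $u_t\le1$ we get $c\,\mathbb E_tn^2\ge\hat n-1$, whereas $c\,\mathbb E\bar n^2\le1$. Hence $\inf_tD_t>0$.

### C. The complexity

By (2), $W\le e^\beta(1+\sum_jr_j)$. Therefore
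$$z\ln z\le W+W\ln(1+W)\le W\Big(\beta+2+\sum_jr_j\Big).$$
Adding one input at most doubles $W$. Mecke's formula for Poisson processes then gives $\mathbb E_t[W\sum_jr_j]\le2\hat r\,\mathbb E_tW$. It follows that
$$c\,\mathbb E_t[(z/\bar z)\ln z]\le(\beta+4)(1+\hat n)=\beta L+O(\ell).$$

For the edge term, $-\zeta\ln\zeta$ is at most $1$, and it is positive only if $\zeta<1$. In that case
$$-\zeta\ln\zeta\le C_\varepsilon(1-\zeta)\zeta^\theta\le C_\varepsilon\,xx'\big[(1-x)^\theta+(1-x')^\theta\big].$$
Put $\bar W=\bar n/(1-\bar n)$. Since $\bar\zeta\ge1-\bar n\bar n'$, we have $1/\bar\zeta\le2+2\bar W^2\bar W'^2$. Hence
$$-c^2\,\mathbb E_t[(\zeta/\bar\zeta)\ln\zeta]\le C_\varepsilon\hat x\,w_t+O(\ell^4/c^2)\le C_\varepsilon\ell .$$
Insert these bounds and (12) into (6), and note that $\frac12L^2-\beta L=\frac12(\ell^2-\beta^2)$. This completes the proof of Theorem 1. ∎

## V. Clustering of the equilibrium configurations

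### A. Sizes and overlaps

For a configuration write $\hat q=(\hat r,\hat x)=\frac cN\sum_iq_i$, and call $\hat n=\hat r+\hat x$ its size. A quantity has *exponent at most* $\gamma$ if it is at most $\exp[(\gamma+o(1))N/c]$. Put
$$s(u)=u\ell-\tfrac12u^2,\qquad \psi(u)=s(u)+u\ln(1+1/u)\le s(u)+1 .$$
Note that $s(u)+\beta u=\frac12L^2-\frac12(u-L)^2$.

**Lemma 3.** *The expected number of legal configurations of size $u$ has exponent at most $\psi(u)$. With the restriction $\hat r\ge2$, it has exponent at most $s(u)+e-2$. For $u,u'\le3\ell$, consider pairs of legal configurations with sizes $u,u'$, overlap $a$, distance $\Delta=u+u'-2a$, and at most $\delta_NN$ cycles each. Their expected number has exponent at most*
$$\psi(u)+\psi(u')-s(a)+\eta,\qquad \eta=\min\big\{a\ln(C\ell^2/a),\ C\sqrt\ell\,(1+\Delta)\big\}. \tag{15}$$

**Lemma 4.** *If $0\le\beta\le\beta_-$, then w.h.p. $\frac cN\ln Z\ge\frac12L^2+1-1/\ell$.*

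The proofs are in the appendices. The parameters in Lemma 3 take polynomially many values. By Markov's inequality, w.h.p. the actual counts obey all these exponent bounds simultaneously. In particular, w.h.p.
$$\text{every legal configuration has }\hat n\le2\ell+1/\ell. \tag{16}$$

Call a configuration *typical* if $|\hat n-L|\le2/\sqrt\ell$ and $\hat r\le2$.

**Lemma 5.** *Let $0\le\beta\le\beta_-$. W.h.p., outside an event of exponentially small $\mu^{\otimes2}$-probability, two samples are both typical and have overlap $a<1$.*

*Proof.* By Lemmas 3 and 4, the Gibbs mass of size $u$ has exponent at most $1/\ell-\frac12(u-L)^2$. The mass of $\{\hat r\ge2\}$ has exponent at most $e-3+1/\ell<0$. So atypical configurations have exponentially small mass.

The mass of typical pairs with overlap $a$ has exponent at most
$$2/\ell-s(a)+\eta. \tag{17}$$
If $1\le a\le\ell$, then $s(a)\ge a\ell/2\ge\eta+1$. If $a\ge\ell$, then $2\ell-a\ge\Delta/2+(K-2)/\sqrt\ell$. For large $K$ this gives
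$$s(a)=\tfrac12a(2\ell-a)\ge\tfrac14\ell\Delta+\tfrac12(K-2)\sqrt\ell\ge\eta+1. \tag{18}$$
In both cases (17) is at most $-1/2$. ∎

### B. Construction of the clusters

We prove Theorem 2. Consider the typical configurations that have some typical configuration at distance $\Delta$. By (15) and Lemma 4, their Gibbs mass has exponent at most
$$s(L)-s(L-\Delta/2)+C\sqrt\ell\,(1+\Delta)=-\tfrac12\beta\Delta+\tfrac18\Delta^2+C\sqrt\ell\,(1+\Delta).$$
Here we replaced $u'$ by $L$ and $a$ by $L-\Delta/2$, at a cost $O(\sqrt\ell)$. For $1\le\Delta\le2\beta$ and $\beta\ge K\sqrt\ell$, the exponent is at most $-1$.

Discard these configurations for all $\Delta\in[1,2\beta]$, together with the atypical ones. Among those that remain, $\Delta<1$ is an equivalence relation by the triangle inequality. Its classes have properties 1 and 2.

By (17), the sum of the squared masses of the classes has exponent at most $-s(L)+C\sqrt\ell$, where $s(L)=\frac12(\ell^2-\beta^2)$. So the classes of mass greater than $\exp[(-s(L)+2C\sqrt\ell)N/c]$ have exponentially small total mass. We discard them too.

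Finally, $Z$ has exponent at most $\frac12L^2+1$. Thus a single typical configuration already has mass at least $\exp[(-s(L)-C\sqrt\ell)N/c]$. For large $K$ this gives property 3. ∎

Theorem 2 has a dynamical consequence. Take any Markov chain that preserves $\mu$ and changes the occupation of at most $N/c$ vertices per step. By a union bound, w.h.p. the chain started from $\mu$ stays in one cluster for $e^{\kappa N/2}$ steps.

## VI. Exactness of the replica-symmetric theory

We prove Theorem 3. Fix $\beta\le\beta_-$ and a vertex $v$. In this section $\langle\cdot\rangle$ and $\mathrm{Cov}$ refer to the Gibbs measure of $G-v$, and a subscript $+$ refers to $G$. Superscripts $1,2$ label independent samples, and $\mathbb E_v$ averages over the edges at $v$.

The law of $G-v$ is within total variation distance $o(1)$ of our model on $N-1$ vertices, so Lemma 5 applies to it. All quantities below are bounded, uniformly in $N$, by a polynomial in $\deg v$. We therefore also write $o(1)$ for random terms that tend to zero in $L^1$.

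### A. A cavity inequality

Let $\xi=\sqrt{c/N}\,(q_i)_i$ be the rescaled vector of all the indicators. With $\|\cdot\|$ the Hilbert–Schmidt norm, put
$$\Gamma=\|\mathrm{Cov}\,\xi\|^2,\qquad g=|\hat q-\langle\hat q\rangle|^2,\qquad V=\langle g\rangle .$$

**Lemma 6.** *For $f=\xi$ or $f=\hat q$, and for $\sigma\in\{r,x\}$,*
$$c^2\,\mathbb E_v|\mathrm{Cov}(f,W^\sigma)|^2\le C\ell^2\,\|\mathrm{Cov}f\|\,(\sqrt\Gamma+V)+o(1). \tag{19}$$

*Proof.* Let $\Theta=(\hat q^1,\hat q^2,Q)$, where $Q=\frac cN\sum_iq_i^1\otimes q_i^2$. Formulas (7) and (8) hold for $\mathbb E_v$ up to $o(1)$. Hence
$$c^2\,\mathbb E_v[W^\sigma(A^1)W^\sigma(A^2)]=F(\Theta)+o(1)$$
for a smooth function $F$ read off from (8). Within any absolute distance of $(\hat q_0,\hat q_0,0)$, this function and its first two derivatives are $O(\ell^2)$. With $\dot f=f-\langle f\rangle$, the left side of (19) equals $\langle(\dot f^1\cdot\dot f^2)F(\Theta)\rangle+o(1)$.

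Write $\Theta=\Theta_0+\alpha^1+\alpha^2+\rho$. Here $\Theta_0=\langle\Theta\rangle$, and $\Theta_0+\alpha^j$ is the conditional mean of $\Theta$ given $A^j$. The only nonzero part of $\rho$ is $\frac cN\sum_i\dot q^1_i\otimes\dot q^2_i$, so
$$\langle|\rho|^2\rangle\le C\Gamma .$$
The nonzero parts of $\alpha^1$ are $\hat q^1-\langle\hat q\rangle$ and $\frac cN\sum_i\dot q_i^1\otimes\langle q_i\rangle$. The operator norm of $\mathrm{Cov}\,\xi$ is at most $\sqrt\Gamma$, and $|\langle\xi\rangle|^2\le\langle a\rangle\le1+o(1)$ by Lemma 5. The same applies to $\alpha^2$. Hence
$$\langle|\alpha^j|^2\rangle\le V+C\sqrt\Gamma+o(1).$$

By Lemma 5, with probability $1-o(1)$ the points $\Theta$, $\Theta_0$ and $\Theta_0+\alpha^j$ all lie within an absolute distance of $(\hat q_0,\hat q_0,0)$. On this event,
$$\big|F(\Theta)-F(\Theta_0+\alpha^1)-F(\Theta_0+\alpha^2)+F(\Theta_0)\big|\le C\ell^2\big(|\rho|+|\alpha^1||\alpha^2|\big).$$
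Each of the last three terms on the left depends on at most one sample, so its product with $\dot f^1\cdot\dot f^2$ has mean zero. Now apply the Cauchy–Schwarz inequality. Since $\langle(\dot f^1\cdot\dot f^2)^2\rangle=\|\mathrm{Cov}f\|^2$ and $\alpha^1,\alpha^2$ are independent, we obtain (19). ∎

### B. Vanishing of correlations

Adding $v$ changes at most $1+\deg v$ of the $q_i$. So for $f=\xi$ or $f=\hat q$, Eq. (2) gives, up to $o(1)$,
$$
\langle f\rangle_+-\langle f\rangle=\frac{\mathrm{Cov}(f,W)}{1+\langle W\rangle},\qquad
\mathrm{Cov}_+(f,\sigma_v)=\frac{\mathrm{Cov}(f,W^\sigma)}{1+\langle W\rangle}-\frac{\langle W^\sigma\rangle\,\mathrm{Cov}(f,W)}{(1+\langle W\rangle)^2}. \tag{20}
$$
The denominators are at least one. By symmetry between the vertices and Lemma 6,
$$\mathbb E\Gamma_+=c\sum_\sigma\mathbb E|\mathrm{Cov}_+(\xi,\sigma_v)|^2\le\frac{C\ell^2}{c}\,\mathbb E(\Gamma+V^2)+o(1). \tag{21}$$

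The leading term in the corresponding equation for $V$ is not small, but it has a favourable sign. By symmetry,
$$\mathbb EV_+^2=c\,\mathbb E\Big[V_+\sum_\sigma\mathrm{Cov}_+(\hat\sigma,\sigma_v)\Big].$$
Put $J=\sum_\sigma\mathrm{Cov}(\hat\sigma,W^\sigma)$ and $M=\sum_\sigma|\mathrm{Cov}(\hat q,W^\sigma)|$. By (20), up to $o(1)$, the sum in brackets is $O(M)$ and differs from $J$ by $O(\langle W\rangle M)$.

Reweighting by $1+W$ shows that $V/(1+\langle W\rangle)\le V_+\le V+\langle gW\rangle$ up to $o(1)$. Therefore
$$V_+\sum_\sigma\mathrm{Cov}_+(\hat\sigma,\sigma_v)\le VJ+CM\big(\langle gW\rangle+V\langle W\rangle\big)+o(1).$$
By (7), (9) and Lemma 5,
$$c\,\mathbb E_vJ=\tfrac12\big\langle(\hat q^1-\hat q^2)\cdot(\Omega(\hat q^1)-\Omega(\hat q^2))\big\rangle+o(1)\le o(1).$$
By (8) and Lemma 5, $c^2\,\mathbb E_v(\langle gW\rangle+V\langle W\rangle)^2\le C\ell^2V^2+o(1)$. By Lemma 6 and $\|\mathrm{Cov}\,\hat q\|\le V$, we have $c^2\,\mathbb E_vM^2\le C\ell^2V(\sqrt\Gamma+V)+o(1)$. The Cauchy–Schwarz inequality now gives
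$$\mathbb EV_+^2\le\frac{C\ell^2}{c}\,\mathbb E(\Gamma+V^2)+o(1). \tag{22}$$

The sequences $\mathbb E(\Gamma_++V_+^2)$ and $\mathbb E(\Gamma+V^2)$ have the same finite upper limit. By (21) and (22), this limit is at most half of itself, so it is zero. This proves the decorrelation statement of Theorem 3.

### C. Marginals and free energy

Let $\mathbf W_0$ be (2) evaluated at the means $\langle q_i\rangle$ of the neighbours of $v$. Expanding the square and using (8),
$$c^2\,\mathbb E_v\big(\langle W^\sigma\rangle-W_0^\sigma\big)^2=\langle F(\Theta)\rangle-2\langle F(\Theta_0+\alpha^1)\rangle+F(\Theta_0)+o(1).$$
This is $o(1)$, because $\rho,\alpha^1,\alpha^2\to0$. So $\langle q_v\rangle_+$ is, up to $o(1)$, the belief-propagation image of the means of its neighbours in $G-v$.

Let $\mathcal P_N$ and $\mathcal P_N^-$ be the empirical laws of the means in $G$ and in $G-v$. By (19) and the first formula of (20), their Wasserstein distance tends to zero in probability. For a continuous function $\varphi$ put $h(\mathcal P)=\int\varphi\,d\mathcal P-\int\varphi\,dT\mathcal P$. By symmetry and the preceding paragraph,
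$$\mathbb E\Big[h(\mathcal P_N)\int\varphi\,d\mathcal P_N\Big]=\mathbb E\big[h(\mathcal P_N)\,\varphi(\langle q_v\rangle_+)\big]=\mathbb E\Big[h(\mathcal P^-_N)\int\varphi\,dT\mathcal P^-_N\Big]+o(1).$$
Replacing $\mathcal P_N^-$ by $\mathcal P_N$ shows that $\mathbb E\,h(\mathcal P_N)^2\to0$. Every limit in distribution of $\mathcal P_N$ is therefore almost surely an RS solution. It is liquid, since $c\int n^2d\mathcal P_N=\langle a\rangle_+\le1+o(1)$. By Lemma 2, $\mathcal P_N$ converges in probability to the liquid solution.

Finally, let $\Lambda_N(p)$ be $\mathbb E\ln Z$ for $N$ vertices and edge probability $p$. By what we have just proved,
$$\Lambda_N(c/N)-\Lambda_{N-1}(c/N)=\mathbb E\ln(1+\langle W\rangle)\to\mathbb E\ln z .$$
The derivative of $\Lambda_{N-1}$ is $\binom{N-1}2$ times the expected logarithm of the Gibbs average of $\zeta(q_1,q_2)$, in the graph without the edge $12$. For $c/N\le p\le c/(N-1)$, that graph is within total variation distance $o(1)$ of our model. The logarithm is uniformly integrable, by (3) and $1-n_1\le\zeta\le2$. Decorrelation and the convergence of the marginals give
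$$\Lambda_{N-1}\big(c/(N-1)\big)-\Lambda_{N-1}(c/N)\to\frac c2\,\mathbb E\ln\zeta .$$
Thus the increments of $N\mapsto\Lambda_N(c/N)$ converge to $\Phi_{\rm RS}$, and so do their averages. With the concentration of $\ln Z$, this proves Theorem 3. ∎

## VII. The condensation transition

We prove Theorem 4.

### A. Failure of the RS value

Let $\beta_+\le\beta\le2\ell$. By Lemma 3 and (16), w.h.p.
$$\frac cN\ln Z\le\tfrac12L^2+1-\tfrac12(\beta-\ell-1/\ell)^2+o(1).$$
The subtracted term is at least $K^2/(4\ell)$. For large $K$, comparison with (12) and the concentration of $\ln Z$ give the second claim.

### B. Large overlaps have positive probability

Let $\beta\ge\ell+2/\ell$. Suppose that $\mathbb E\mu^{\otimes2}(a\ge\ell/2)\to0$ along a subsequence. We show that each added vertex would then raise the mean of $\hat r$ by a fixed amount.

Let $G_j$ be $G$ with its last $j$ vertices removed. Its Gibbs measure is $\mu$ conditioned on those vertices being empty. By (3), the supposition holds for $G_j$ for every fixed $j$, and so does (16). Use the notation of Sec. VI for the pair $G_{j+1}=G_j-v$ and $G_j$.

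By (16), w.h.p. every configuration satisfies
$$\tau=e^{\beta+\ell-1-\hat n+\hat r}\ge e^{\hat r-1+1/\ell}\ge\hat r+1/\ell .$$
By (7), (8) and the supposition,
$$c\,\mathbb E_v\langle W^r\rangle=\langle\tau\rangle+o(1),\qquad c^2\,\mathbb E_v\big[\langle W^r\rangle\langle W\rangle\big]\le(1+3\ell)e^{\ell/2}\langle\tau\rangle^2+o(1).$$
Since $(1+3\ell)e^{\ell/2}\le c^{2/3}$, the Cauchy–Schwarz inequality gives
$$c\,\mathbb E_v\langle r_v\rangle_+=c\,\mathbb E_v\frac{\langle W^r\rangle}{1+\langle W\rangle}\ge\frac{\langle\tau\rangle}{1+c^{-1/3}\langle\tau\rangle}-o(1)\ge\langle\hat r\rangle+\frac1{2\ell}-o(1).$$
In the last step we used that the fraction increases with $\langle\tau\rangle$, and that $\langle\hat r\rangle+1/\ell\le3\ell$ w.h.p.

By symmetry, the expectation of the left side is $\mathbb E\langle\hat r\rangle_++o(1)$. So the mean of $\hat r$ in $G_j$ exceeds that in $G_{j+1}$ by at least $1/(2\ell)-o(1)$. Summing over more than $6\ell^2$ values of $j$ contradicts (16). Hence
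$$\liminf_{N\to\infty}\mathbb E\mu^{\otimes2}(a\ge\ell/2)>0. \tag{23}$$

### C. Large overlaps are nearly complete

The size of a sample is stochastically increasing in $\beta$. By Lemma 5 at $\beta_-$, we may therefore assume that both samples have size at least $2\ell-(K+2)/\sqrt\ell$. For such sizes $\psi\le(K+3)\sqrt\ell$.

If $a\ge\ell/2$ and $\Delta\ge1$, then (16) gives $2\ell-a\ge\Delta/4$, so $s(a)\ge\ell\Delta/16$. The exponent (15) is then at most
$$2(K+3)\sqrt\ell-\ell\Delta/16+2C\sqrt\ell\,\Delta\le-1 .$$
So w.h.p. no such pair exists, and (23) proves the first claim. ∎

## VIII. Conclusion

On ER graphs of sufficiently large mean degree, the FVS spin glass has two separate transitions, and $\beta_c/\beta_d$ diverges with $c$. Over most of the interval between them, the Gibbs measure is split into exponentially many clusters while the RS theory remains exact. The equality $\beta_d=\beta_c$ reported in Ref. [3] therefore cannot persist to large $c$.

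Several finer questions remain open. We have not estimated the smallest $c$ at which the transitions separate, so our results do not test the numerical findings for $c\le512$. We have located $\beta_c$ within a window of vanishing width, but have not identified it inside this window with the zero of the 1RSB complexity. The asymptotic ratio $\beta_d/\ln\ln c$ is only bounded between 1 and 3, and clustering on the graph is proved only from $K\sqrt\ell$ onward.

## Appendix A: Counting configurations and pairs

We prove Lemma 3. Put $p=c/N$ and $p'=p/(1-p)$. The number of sets of $k=uN/c$ vertices has exponent at most $u(\ell-\ln u)$.

An assignment of roots and pointers on such a set, with $m$ pointers, is legal with probability at most $p'^m(1-p)^{\binom k2}$. Give each root a weight $t$. The sum of $t^{k-m}p'^m$ over all assignments is at most $(t+kp')^k$. So the expected weighted count has exponent at most $s(u)+u\ln(1+t/u)$. The choices $t=1$ and $t=e$ give the first two claims.

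For pairs, let $I=S\cap S'$, $d=u-a$, $d'=u'-a$ and $B=(1+d)(1+d')$. Two assignments $A,A'$ can both be legal only if they use the same set $\mathcal F$ of edges inside $I$. In that case the probability is at most $p'^m$, where $m$ counts the edges used by either assignment, times a factor of exponent $-\frac12(u^2+u'^2-a^2)$.

Fix $A$ and sum over $A'$. We suppress factors $1+o(1)$ per vertex. The contributions are as follows.

- Each vertex of $S'\setminus I$ contributes $1+u'$.
- In a tree component of $(I,\mathcal F)$ with $j$ vertices, exactly one vertex is a root of $A'$ or points into $S'\setminus I$. Choosing that vertex determines the other pointers. The component contributes $j(1+d')$.
- A unicyclic component contributes at most $2$. Together these give at most $2^{\delta_NN}$.

For $0<\epsilon\le1$ we have $j\le\epsilon^{-1}(1+\epsilon)^{j-1}$. Each tree component also has exactly one vertex that does not point into $I$ under $A$. So we may charge $(1+d')/\epsilon$ to each such vertex, and $1+\epsilon$ to every other vertex of $I$.

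Now sum over $A$, vertex by vertex. Each vertex of $S\setminus I$ contributes $1+u$, and each vertex of $I$ contributes $a(1+\epsilon)+B/\epsilon$. With $\epsilon=\min(1,\sqrt{B/a})$, the latter is at most $(\sqrt a+\sqrt B)^2$. Including the choice of the three sets, the exponent is at most
$$s(u)+s(u')-s(a)+d\ln\frac{1+u}d+d'\ln\frac{1+u'}{d'}+2a\ln\big(1+\sqrt{B/a}\big).$$

The first bound in (15) follows from
$$d\ln\frac{1+u}d\le u\ln(1+1/u)+a,\qquad(\sqrt a+\sqrt B)^2\le C\ell^2 .$$
The second follows from $d+d'=\Delta$ and
$$d\ln\frac{1+u}d\le2\sqrt{d(1+u)}\le(1+d)\sqrt{1+u},\qquad 2a\ln\big(1+\sqrt{B/a}\big)\le2\sqrt{aB}\le\sqrt a\,(2+\Delta).$$
∎

## Appendix B: A lower bound on the partition function

We prove Lemma 4. Let $k=\lfloor LN/c\rfloor$, and let $Y$ count the acyclic legal configurations with $k$ occupied vertices. Cayley's formula for rooted forests gives
$$\mathbb EY=\binom Nk(1+kp')^{k-1}(1-p)^{\binom k2},\qquad\text{so}\qquad\frac cN\ln\mathbb EY\ge\psi(L)-L^2/c-o(1).$$

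Apply (15) with $u=u'=L$. For $a\ge\ell$, Eq. (18) gives $\eta-s(a)\le0$. For $a\le\ell$,
$$\eta-s(a)\le a\ln\big(C\ell^2e^{-\ell/2}/a\big)\le C\ell^2c^{-1/2}.$$
By the Paley–Zygmund inequality, for large $N$,
$$\mathbb P(Y\ge\mathbb EY/2)\ge\exp(-c^{-4/3}N). \tag{24}$$

We use the following inequality [19, Theorem 6.7]. Let $H$ be a function of independent variables, and let $H_i$ be its infimum over the $i$th variable. If $\sum_i(H-H_i)^2\le\nu$ always holds, then $\mathbb P(H>\mathbb EH+t)\le e^{-t^2/(2\nu)}$ for $t>0$.

Take $H=\ln\sum_{A:|S|\le k}e^{\beta|S|}$. The $i$th variable is the set of edges from $i$ to earlier vertices. Let $\langle\cdot\rangle$ denote the corresponding truncated Gibbs average, and put $\pi_i=\langle n_i\rangle$. The weight of the configurations with $i$ empty does not depend on the $i$th variable, so $H-H_i\le-\ln(1-\pi_i)$.

Let $d_i$ be the number of occupied neighbours of $i$, and put $m_i=\langle n_i(1+d_i)\rangle$. Then $m_i\ge\pi_i$ and $\sum_im_i\le3k$. Under deletion of $i$, a configuration has at most $1+d_i$ preimages with $i$ occupied. Hence $\langle n_i/(1+d_i)\rangle\le e^\beta(1-\pi_i)$, and the Cauchy–Schwarz inequality gives
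$$\pi_i^2\le m_ie^\beta(1-\pi_i).$$
If $\pi_i\le1/2$, then $(H-H_i)^2\le\pi_i\le m_i$. Otherwise $m_i>1/2$ and $H-H_i\le\beta+\ln(4m_i)$. In both cases $(H-H_i)^2\le C\ell^2m_i$, so we may take $\nu=C\ell^3N/c$.

On the event in (24) we have $H\ge\beta k+\ln(\mathbb EY/2)$. Comparing (24) with the tail bound gives
$$\frac cN\,\mathbb E\ln Z\ge\frac cN\,\mathbb EH\ge\psi(L)+\beta L-C\ell^{3/2}c^{-1/6}-o(1).$$
Finally, $\psi(L)+\beta L\ge\frac12L^2+1-\frac1{2\ell}$. The concentration of $\ln Z$ completes the proof. ∎

## References

[1] R. M. Karp, Reducibility among combinatorial problems, in *Complexity of Computer Computations* (Plenum, 1972), p. 85.

[2] H.-J. Zhou, Spin glass approach to the feedback vertex set problem, Eur. Phys. J. B **86**, 455 (2013).

[3] S.-M. Qin, Y. Zeng and H.-J. Zhou, Spin glass phase transitions in the random feedback vertex set problem, arXiv:1603.09032.

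[4] A. Guggiola and G. Semerjian, Minimal contagious sets in random regular graphs, J. Stat. Phys. **158**, 300 (2015).

[5] A. Braunstein, L. Dall'Asta, G. Semerjian and L. Zdeborová, Network dismantling, Proc. Natl. Acad. Sci. USA **113**, 12368 (2016).

[6] M. Akhmejanova and V. Kozhevnikov, The maximum size of an induced forest in the binomial random graph, arXiv:2310.09416.

[7] F. Krzakala, A. Montanari, F. Ricci-Tersenghi, G. Semerjian and L. Zdeborová, Gibbs states and the set of solutions of random constraint satisfaction problems, Proc. Natl. Acad. Sci. USA **104**, 10318 (2007).

[8] V. Bapst, A. Coja-Oghlan, S. Hetterich, F. Raßmann and D. Vilenchik, The condensation phase transition in random graph coloring, Commun. Math. Phys. **341**, 543 (2016).

[9] A. Coja-Oghlan, F. Krzakala, W. Perkins and L. Zdeborová, Information-theoretic thresholds from the cavity method, Adv. Math. **333**, 694 (2018).

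[10] N. Bhatnagar, A. Sly and P. Tetali, Decay of correlations for the hardcore model on the $d$-regular random graph, Electron. J. Probab. **21** (2016).

[11] Condensation and counting in random $k$-SAT, preprint, arXiv:2612.43793.

[12] D. Panchenko, The Mézard–Parisi formula, arXiv:2610.39545.

[13] A. Coja-Oghlan and C. Efthymiou, On independent sets in random graphs, Random Struct. Algorithms **47**, 436 (2015).

[14] A. M. Frieze, On the independence number of random graphs, Discrete Math. **81**, 171 (1990).

[15] M. Talagrand, *Mean Field Models for Spin Glasses*, Vol. I (Springer, 2011).

[16] A. Coja-Oghlan and W. Perkins, Belief propagation on replica symmetric random factor graph models, Ann. Inst. Henri Poincaré D **5**, 211 (2018).

[17] M. Aizenman, R. Sims and S. L. Starr, Extended variational principle for the Sherrington–Kirkpatrick spin-glass model, Phys. Rev. B **68**, 214403 (2003).

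[18] M. Mézard and A. Montanari, Reconstruction on trees and spin glass transition, J. Stat. Phys. **124**, 1317 (2006).

[19] S. Boucheron, G. Lugosi and P. Massart, *Concentration Inequalities* (Oxford University Press, 2013).
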